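\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Cost}{\mathrm{Cost}}
\newcommand{\Opt}{\mathrm{Opt}}
\newcommand{\pri}{\mathrm{pri}}
\newcommand{\lot}{\mathrm{lot}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}

\title{Cost of Sustained Manipulation in AMM-Based Oracles under Latency}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We determine the multi-block cost of manipulating an AMM-based oracle in a model with latency. Competitive arbitrageurs see the chain with a delay of $\ell\ge1$ blocks and pay for failed transactions. The attacker commits to a randomized plan, sets each closing quote, and bids to unwind its own trades. The efficient price is fixed and there are no swap fees.

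In this model, the cost of distorting any responsive oracle for any fixed dwell time tends to zero as the attacker's horizon $T$ grows. This holds for priority ordering, lottery ordering, and every finite fee menu that orders transactions by independent scores. The attack uses false alarms, and we find its exact reach. Under priority or lottery ordering, holding a distorted quote for $\tau$ blocks costs as much as holding it for $(\tau-\ell\log_2\ln(T/\ell))^+$ blocks without latency, up to $5\ell$ blocks.

We then treat the designer's problem over all functions of the last $W$ quotes, for fixed $\ell$ and $W\to\infty$. Security has a sharp threshold at $W\sim2\ell\log_2\ln T$. Far above the threshold we obtain the optimal cost in closed form, and one oracle per ordering rule attains it at every distortion level. Under priority ordering this oracle averages medians of three quotes. Under lottery ordering it is a trimmed geometric mean.
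\end{abstract}

\section{Introduction}

A protocol that reads prices from an automated market maker (AMM) relies on arbitrage to make false prices expensive. M\"uller, Moumeni and Messaoudi~\cite{MMM} quantify this protection for a single step. Moving a constant-product pool of quote depth $y_0$ by a factor $r$ costs $y_0f(r)$, where $f(r)=\sqrt r+1/\sqrt r-2$. They also define a dwell-time cost $\Cost_A(r,\tau)$: the least loss that keeps an oracle $A$ wrong by a factor $r$ for $\tau$ consecutive blocks, in the limit of a long horizon $T$. They propose comparing this quantity with the attacker's benefit, and they leave open the problem of sharp multi-block bounds under latency and congestion control.

We solve this problem in a model of chains on which arbitrageurs act on delayed information and pay for transactions that find nothing. The usual estimate charges the attacker $y_0f(r)$ for each distorted block. However, the attacker can unwind its own trade in the next block, and it only has to bid enough to keep arbitrageurs out. Suppose they assign probability $s$ to a distortion. Then a bid of order $s\,y_0f(r)$ suffices, and it is paid only with probability $s$. The expected cost is of order $s^2y_0f(r)$.

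This square law has two consequences. First, the attacker can lower $s$ by staging false alarms, because rare false alarms are nearly free. Second, cost is no longer a sum over the realized quotes, which changes the best way to aggregate them.

\paragraph{Mean vs.\ median under latency.}
In the one-step model of~\cite{MMM}, means resist small distortions better than medians. With latency and priority fees, the ranking over long time windows is reversed, and neither rule is optimal. As $r\to1$, the arithmetic and geometric time-weighted average prices (TWAPs) retain a vanishing fraction of the usual estimate. The median retains $1/8$. The best possible fraction is $1/3$, and an average of medians of three attains it.

\paragraph{Contributions and Organization.}
All results concern the model of Section~\ref{sec:model}.
\begin{itemize}[leftmargin=*]
\item We reduce the multi-block game to an explicit optimization over the law of the quote process. The reduction is exact for priority and lottery ordering and gives an upper bound for every finite sequencer (Proposition~\ref{prop:reduction}).
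\item We show that $\Cost_A(r,\tau)=0$ for every responsive oracle at any positive latency. A fixed subsidy to the arbitrageurs does not change this (Theorem~\ref{thm:zero}).
\item We prove matching finite-horizon bounds for priority and lottery ordering. False alarms save the attacker $\ell\log_2\ln(T/\ell)$ blocks of dwell time, up to $5\ell$ (Theorem~\ref{thm:dwell}).
\item We locate the window length at which a secure oracle first exists. Above it we solve the designer's problem asymptotically among symmetric oracles, and far above it among all window oracles (Theorem~\ref{thm:design}).
\item We extend the dwell-time law to a fixed charge per distorted block, and show that rate limits admitting at least two competing transactions leave the priority results unchanged (Section~\ref{sec:frictions}).
\end{itemize}

\paragraph{Relation to prior work.}
Earlier multi-block estimates either charge the full arbitrage loss in each block or give the attacker control of consecutive blocks~\cite{AKCNC,MNW,AWZ}. Our attacker produces no blocks and must bid for its exit. Work on speculative arbitrage treats opportunities as exogenous~\cite{SHVW,MSM}, whereas here an adversary chooses their law. Section~\ref{sec:related} gives details and credits the tools we borrow.

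\section{Background and Model}\label{sec:model}

\subsection{Pools, Sequencers and Notation}

\paragraph{The pool.}
We consider a constant-product pool without swap fees. The efficient price $p^\star$ is fixed, and $y_0$ is the quote reserve at that price. Traders know $p^\star$ and the oracle does not. We write quotes as $p=p^\star e^x$ and set
\[
h(x)=f(e^x)=2\cosh(x/2)-2,\qquad g(x)=\sqrt{h(x)}=2\sinh(|x|/4).
\]
Moving the quote from $p^\star$ to $p^\star e^x$ loses $y_0h(x)$ at the efficient price, and whoever moves it back gains that amount~\cite{MMM}. Throughout, $r>1$ and $\eps=\ln r$.

\paragraph{Rounds.}
There are $T$ rounds, one per block. Round $t$ has two steps.
\begin{enumerate}[leftmargin=*]
\item The attacker sets the closing quote $p_t=p^\star e^{X_t}$ and the oracle records it. As in~\cite{MMM}, the quote is read before corrective arbitrage.
\item A \emph{race} for the prize $V_t=y_0h(X_t)$ opens the next block. The attacker submits finitely many transactions, called \emph{guards}, and arbitrageurs submit finitely many \emph{probes}. The first transaction executed restores $p^\star$ and collects $V_t$. Every transaction pays its fee. If there is no probe, the attacker is the next to trade and keeps $V_t$.
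\end{enumerate}
The attacker's loss is the sum of its guard fees and the prizes collected by probes. We put $X_t=0$ for $t\le0$.

\paragraph{Sequencers.}
A sequencer offers a menu of transaction types. Type $a$ has a fee $\phi(a)>0$ and a score distribution. Each transaction draws an independent score, the highest score goes first, and ties are broken uniformly. In this paper a \emph{sequencer} is one of the following.
\begin{itemize}[leftmargin=*]
\item \emph{Priority ordering.} Any fee $b>0$ may be offered, and the highest goes first.
\item \emph{Lottery ordering.} Any fee $b>0$ may be offered, and the chance of going first is proportional to the fee. (The score is minus an exponential variable of rate $b$.) This models random ordering with a small flat fee, where senders compete by sending more transactions.
\item A \emph{finite sequencer}: any finite menu, with arbitrary score distributions. An example is arrival-time ordering with independent delays and paid speed-ups.
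\end{itemize}
We write $\rho(a,G)$ for the probability that a transaction of type $a$ precedes all transactions of a multiset $G$, and $\phi(G)$ for the total fee of $G$.

\paragraph{Agents and latency.}
Let $\cF_t$ be generated by the quotes, transactions and race outcomes of rounds up to $t$. The attacker commits to a randomized plan, which may react to earlier rounds. Arbitrageurs know the plan but not its random choices. They choose the probes of round $t$ from $\cF_{t-\ell}$ and their own randomness, where $\ell\ge1$ is the \emph{latency}. Thus $\ell=1$ hides only the current round.

A response of the arbitrageurs is \emph{competitive} if it satisfies two conditions.
\begin{enumerate}[label=(C\arabic*),leftmargin=*]
\item \emph{Participation.} The expected total revenue of the probes is at least their expected total fee.
\item \emph{Free entry.} No further probe is profitable. If $H_t$ denotes all transactions in race $t$, then $\E[V_t\,\rho(a,H_t)\mid\cF_{t-\ell}]\le\phi(a)$ almost surely, for each $t$ and $a$.
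\end{enumerate}

\subsection{Robustness Metric: Dwell-Time Cost}

An oracle $A$ reports $\hat p_t$, a measurable function of the quotes up to round $t$. It is \emph{$W$-responsive} if $\hat p_t=p$ whenever the last $W$ quotes all equal $p$, and \emph{responsive} if this holds for some $W$. The spot oracle $\hat p_t=p_t$, TWAPs and running medians are responsive.

\begin{definition}
A process $X=(X_t)_{t\le T}$ is \emph{successful} if, with probability one, there are $\tau$ consecutive rounds in $\{1,\dots,T\}$ with $|\ln(\hat p_t/p^\star)|\ge\eps$. The cost $\Cost_A(r,\tau;T)$ is the infimum of the attacker's expected loss over plans and competitive responses whose quote process is successful. Finally,
\[
\Cost_A(r,\tau)=\liminf_{T\to\infty}\Cost_A(r,\tau;T).
\]
\end{definition}

This is the definition in~\cite[Appendix~A]{MMM}, specialized to a fixed efficient price and extended to randomized attacks with explicit arbitrageurs. No result depends on a favourable choice of response. Our lower bounds hold for every competitive response. Against our attacks, every probe loses money in expectation.

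\section{Sustained Manipulation}

\subsection{The Cost of Keeping Arbitrageurs Out}

Let $\mu$ be the law of a distortion $X$, let $X'$ be an independent copy, and let $S(v)=\Pr(|X|>v)$. Define
\begin{align}
\Phi_\pri(\mu)&=\tfrac12\,\E\min\{h(X),h(X')\}=\tfrac12\int_0^\infty h'(v)S(v)^2\,dv,\label{eq:pri}\\
\Phi_\lot(\mu)&=\bigl(\E\,g(X)\bigr)^2=\Bigl(\int_0^\infty g'(v)S(v)\,dv\Bigr)^2.\label{eq:lot}
\end{align}
Put $(\Phi,\kappa)=(\Phi_\pri,\frac12)$ for priority ordering, and $(\Phi,\kappa)=(\Phi_\lot,1)$ for lottery ordering and finite sequencers. As a functional of $S$, each $\Phi$ is monotone, convex and homogeneous of degree two. The square law reads
\begin{equation}\label{eq:square}
\Phi(\mu)\ge\kappa\,h(v)\,\mu(|x|\ge v)^2,\qquad\text{with equality if }|X|\in\{0,v\}.
\end{equation}
The \emph{guarding cost} of a process $X$ is
\[
\cC(X)=\E\sum_{t}\Phi(\mu_t),\qquad \mu_t=\text{law of $X_t$ given }(X_s)_{s\le t-\ell}.
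\]

\begin{proposition}\label{prop:reduction}
Under priority or lottery ordering,
\[
\Cost_A(r,\tau;T)=y_0\inf\{\cC(X):X\text{ successful}\}.
\]
Under every sequencer, let $X$ be finitely valued, $0<\theta<1$ and $\eta>0$. Some plan produces $X$ with expected guard fees at most $y_0\,\cC(X)/\theta+\eta$, and against it every arbitrageur strategy has expected revenue at most $\theta$ times its expected fees. If $X$ is successful, then $\Cost_A(r,\tau;T)\le y_0\,\cC(X)$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:race}.
\end{proof}

Without latency, $\mu_t$ would be the point mass at $X_t$, and each block at distortion $r$ would cost $\kappa y_0f(r)$. This is our benchmark.

\subsection{False Alarms}

The attacker repeatedly starts a distortion and almost always abandons it. At each stage, continuation is so unlikely that guarding it costs little, even after multiplying by the number of attempts that reach the stage. The continuation probabilities form a doubly exponential sequence. Eventually one attempt runs to the end.

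\begin{theorem}\label{thm:zero}
Let $A$ be $W$-responsive, let $\ell\ge1$, and put $m=\lceil(W+\tau-1)/\ell\rceil$. Under every sequencer,
\[
\Cost_A(r,\tau;T)\le5\ell\,y_0f(r)\,\delta_T,\qquad
\delta_T=\Bigl(\frac{6m\ell\ln T}{T}\Bigr)^{1/(2^m-1)},
\]
whenever $T\ge2$ and $\delta_T\le\frac12$. In particular, $\Cost_A(r,\tau)=0$.

Moreover, fix $L\ge0$. There are successful plans whose expected loss tends to zero as $T\to\infty$, uniformly over all arbitrageur strategies with finite expected fees and expected net loss at most $L$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:dwell}.
\end{proof}

The bound does not depend on the fee menu, however cheap probes may be. The attack never moves the quote beyond $rp^\star$, so it needs no larger position than a one-step attack. The last assertion assumes nothing about the arbitrageurs' beliefs. It covers watchers whose losses the protocol reimburses up to a fixed budget.

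\subsection{The Sharp Dwell-Time Law}

By Theorem~\ref{thm:zero}, a useful guarantee has to keep the horizon finite. The next result shows that false alarms are essentially the best attack on the spot oracle and that the horizon enters very weakly.

\begin{theorem}\label{thm:dwell}
Consider the spot oracle under priority or lottery ordering. For $T\ge\max\{2\tau,3\ell\}$,
\[
\left|\frac{\Cost_{\mathrm{spot}}(r,\tau;T)}{\kappa\,y_0f(r)}-\Bigl(\tau-\ell\log_2\ln\frac T\ell\Bigr)^{+}\right|\le5\ell .
\]
Also, with $m=\lceil\tau/\ell\rceil$,
\[
\Cost_{\mathrm{spot}}(r,\tau;T)\ge\kappa\,y_0f(r)\,T^{-1/(2^m-1)},
\]
so the exponent in Theorem~\ref{thm:zero} is exact for this oracle.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:dwell}.
\end{proof}

\section{Optimal Oracles}\label{sec:design}

A \emph{window oracle} applies a fixed measurable function to the last $W$ quotes. It is \emph{symmetric} if it ignores their order. The designer does not know $p^\star$ and wants a single wrong report to be as expensive as possible per unit of depth:
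\[
\Opt=\sup_A\ \inf_{p^\star>0}\ \frac{\Cost_A(r,1;T)}{y_0}.
\]
The supremum is over all window oracles. We write $\Opt^{\mathrm{sym}}$ when it is restricted to symmetric ones.

\paragraph{Two oracles.}
Let $j=\ell\lceil\log_2\ln T\rceil+\lceil W^{2/3}\rceil$ and suppose $n=W-2j\ge1$. Discard the $j$ highest and $j$ lowest quotes in the window, and sort the rest as $p_{(1)}\le\dots\le p_{(n)}$. Define
\begin{equation}\label{eq:oracles}
A_\lot=\Bigl(\prod_{i=1}^np_{(i)}\Bigr)^{1/n},\qquad
A_\pri=\frac{\sum_iw_i\sqrt{p_{(i)}}}{\sum_iw_i/\sqrt{p_{(i)}}},\qquad
w_i=\int_{(i-1)/n}^{i/n}\!\!6u(1-u)\,du .
\end{equation}
The weight $w_i$ is the probability that the median of three independent uniform indices equals $i$. The two reserves are proportional to $\sqrt p$ and $1/\sqrt p$. So $A_\pri$ draws three retained blocks, keeps the middle one, and divides its expected quote reserve by its expected base reserve. Neither oracle depends on $r$.

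The corresponding cost rates are $c_\lot(r)=f(r)$ and
\begin{equation}\label{eq:rate}
c_\pri(r)=\frac{(1+z^2)\arctan z}{2z}-\frac12,\qquad z=\frac12\Bigl(\sqrt r-\frac1{\sqrt r}\Bigr).
\end{equation}
The ratio $c_\pri(r)/f(r)$ is always at least $1/3$. It tends to $1/3$ as $r\to1$ and to $\pi/8$ as $r\to\infty$ (Appendix~\ref{app:static}).

\begin{theorem}\label{thm:design}
Fix $\ell\ge1$ and $r>1$. Let $W\to\infty$ with $T\ge2W$ and
\[
\frac{\ell\log_2\ln T}{W}\longrightarrow\beta\in[0,\infty].
\]
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item If $\beta>\frac12$, then $\Opt\to0$ under every sequencer.
\item Let $\beta<\frac12$. Take $(A^\star,c)=(A_\pri,c_\pri)$ under priority ordering and $(A^\star,c)=(A_\lot,c_\lot)$ under lottery ordering. Then
\[
\lim\frac{\Opt^{\mathrm{sym}}}{W}=\frac{(1-2\beta)^2}{1-\beta}\,c(r),\qquad
\limsup\frac{\Opt}{W}\le(1-2\beta)\,c(r).
\]
The oracle $A^\star$ attains the first limit. More generally, uniformly in $p^\star$ and $\tau\le T$,
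\begin{equation}\label{eq:guarantee}
\Cost_{A^\star}(r,\tau;T)\ge(1-o(1))\Bigl\lceil\frac\tau W\Bigr\rceil W\,y_0\,\frac{(1-2\beta)^2}{1-\beta}\,c(r).
\end{equation}
\item For $\beta<\frac12$, the upper bounds in (b) hold with $c=f$ under every finite sequencer.
\end{enumerate}
In particular, if $\beta=0$, then under priority or lottery ordering $\Opt=(1+o(1))Wc(r)$, and $A^\star$ is asymptotically optimal among all window oracles for every $r>1$.
\end{theorem}
\begin{proof}
See Appendices~\ref{app:static}--\ref{app:attacks}.
\end{proof}

The case $\beta=0$ includes horizons that are polynomial or even exponential in $W$. In that case lottery ordering with $A_\lot$ is asymptotically optimal among all pairs of a sequencer and a window oracle. Priority ordering loses the factor $f(r)/c_\pri(r)$, and the familiar oracles lose more.

\begin{corollary}\label{cor:standard}
Under priority ordering and in the regime $\beta=0$, the bounds in Table~\ref{tab:summary} hold. For the arithmetic TWAP, even the total cost $\Cost_A(r,1;T)$ tends to zero.
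\end{corollary}
\begin{proof}
See Appendix~\ref{app:attacks}.
\end{proof}

\begin{table}[t]
\centering
\caption{Asymptotic cost per block of window, $\Cost_A(r,1;T)/(Wy_0)$, under priority ordering with $\beta=0$.}
\label{tab:summary}
\renewcommand{\arraystretch}{1.25}
\setlength{\tabcolsep}{5pt}
\begin{tabular}{@{}llc@{}}
\toprule
\textbf{Oracle} & \textbf{Cost rate} & \textbf{Rate$/f(r)$ as $r\to1$}\\
\midrule
Arithmetic TWAP & $0$ & $0$\\
Geometric TWAP & $\le 2f(r)/\ln(1/\ln r)$, for $r<e$ & $0$\\
Lower median & $f(r)/8$ & $1/8$\\
$A_\pri$ (optimal) & $c_\pri(r)$ & $1/3$\\
\bottomrule
\end{tabular}
\end{table}

\section{Incorporating Frictions and Rate Limits}\label{sec:frictions}

\paragraph{A charge on each distortion.}
False alarms are numerous, so gas or capital costs on the attacker's own trades matter. A fixed charge makes the dwell-time cost positive, but it leaves the form of Theorem~\ref{thm:dwell} intact. Its main effect is to cap the useful horizon.

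\begin{proposition}\label{prop:friction}
In the setting of Theorem~\ref{thm:dwell}, charge the attacker a further $\gamma\kappa y_0f(r)$ in each round with $X_t\ne0$, where $0\le\gamma\le\frac13$. Put $\Lambda=\min\{T/\ell,1/\gamma\}$. Then
\[
\left|\frac{\Cost_{\mathrm{spot}}(r,\tau;T)}{\kappa\,y_0f(r)}-\gamma\tau-\bigl(\tau-\ell\log_2\ln\Lambda\bigr)^+\right|\le5\ell .
\]
\end{proposition}
\begin{proof}
See Appendix~\ref{app:dwell}.
\end{proof}

\paragraph{Rate limits.}
Consider priority ordering with a limit on a shared object, as suggested in~\cite{MMM}. In each race only the $K\ge2$ highest bids are executed and charged, and (C1) and (C2) refer to the fees actually paid. All priority results remain true. The lower bound in Appendix~\ref{app:race} uses only that the top bid is paid and that an entrant pays at most its bid. The attacks use at most one guard per race. Hence the highest probe, which is the only one that can win, is always charged.

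\paragraph{Partial refunds.}
Suppose a failed transaction pays only a fraction $\alpha>0$ of its fee. Taking $\theta<\alpha$ in Proposition~\ref{prop:reduction} still makes every probe unprofitable, so guard fees grow by at most the factor $1/\alpha$ in the infimum. The conclusion $\Cost_A(r,\tau)=0$ and Theorem~\ref{thm:design}(a) therefore survive. The argument does not apply to full revert protection.

\section{Related Work}\label{sec:related}

\paragraph{Manipulation costs and oracle design.}
The per-block cost of distorting a constant-product pool goes back to Angeris et al.~\cite{AKCNC}; see also~\cite{AC}. The dwell-time metric and the max--min formulation that we use come from~\cite{MMM}. Mackinga, Nadahalli and Wattenhofer~\cite{MNW} show that a single spike attacks an arithmetic TWAP at a cost of order $\sqrt W$, and that control of consecutive blocks removes the arbitrage loss. Adams, Wan and Zinsmeister~\cite{AWZ} assess such control under proof of stake. Corollary~\ref{cor:standard} shows that, with latency, the spike becomes asymptotically free for an attacker who sets the closing quote but does not control the next block. The literature on benchmark design~\cite{DD,MeansMedians} optimizes weighted and trimmed means against exogenous manipulation costs. Our costs arise from competition for execution and depend on the whole law of the attack.

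\paragraph{Competition for execution.}
Solmaz et al.~\cite{SHVW} document large volumes of paid probes that end without a trade. Mazorra, Schlegel and Mamageishvili~\cite{MSM} solve a timing game in which an exogenous opportunity is seen with delay. Zhu et al.~\cite{ZWMRB} analyze priority auctions with partial refunds and a known prize. One race in our model is a common-value contest with one informed player. The quantile bid in Lemma~\ref{lem:race} follows the auction literature on that setting~\cite{EMW,Siegel}, and the quantity $(\E\sqrt V)^2$ appears in W\"arneryd's analysis of lottery contests~\cite{Warneryd}. We need entry-deterrence versions of these formulas and prove them directly.

\paragraph{Probabilistic and statistical tools.}
Feints that exhaust a monitor are a familiar idea in security; see, for example,~\cite{HZ}. Squaring recursions produce iterated logarithms in balanced allocations~\cite{ABKU} and batched bandits~\cite{PRCS}. The entropy argument in Lemma~\ref{lem:condition} is standard, and Gossner~\cite{Gossner} uses a similar one for reputations. The expected median of three is a known location statistic, the first trimmed L-moment~\cite{ES}. To our knowledge, the dwell-time law, the window threshold and the optimality of the oracles~\eqref{eq:oracles} are new.

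\section{Discussion and Future Work}

\paragraph{Sizing an oracle.}
In our model, the criterion $\Cost_A(r,\tau)\gg B(r,\tau)$ of~\cite{MMM} fails for every responsive oracle and every positive benefit $B(r,\tau)$. Its finite-horizon version is useful, because $\log_2\ln T$ is about $4$ for $T=10^7$. False alarms threaten windows and dwell times of a few multiples of the latency. For much longer windows, the main losses come from the choice of aggregator and ordering rule.

\paragraph{Scope of the model.}
The attacker can commit to a plan and has the last trade before each observation. Both powers make the lower bounds conservative, but the attacks rely on them. We have not determined the costs when the closing position is itself contested, or when the attacker cannot commit. We also do not treat moving prices, proportional swap fees, or oracles that read more than closing quotes.

\paragraph{The remaining constant.}
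For $0<\beta<\frac12$, Theorem~\ref{thm:design} determines $\Opt^{\mathrm{sym}}$ asymptotically, but it determines $\Opt$ only within the factor $(1-\beta)/(1-2\beta)$. We do not know how much the order of the quotes helps the designer in that range.

\section{Conclusion}

When arbitrageurs pay to act on stale information, the cost of a distortion scales with the square of its predictability. In our model this makes every responsive oracle free to manipulate in the limit of a long horizon, while a finite horizon yields only about $\ell\log_2\ln T$ free blocks. Asymptotically, a secure window must be more than twice that long. For much longer windows, the optimal oracle is a trimmed geometric mean under lottery ordering and a median-of-three reserve ratio under priority ordering.

\appendix

\section{Reduction to the Guarding Cost}\label{app:race}

In the appendices we measure all amounts in units of $y_0$. Let $V=h(X)$, where $X$ has law $\mu$. A random multiset $G$ of transactions, jointly distributed with $X$, \emph{deters} if $\E[V\rho(a,G)]\le\phi(a)$ for all types $a$.

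\begin{lemma}\label{lem:race}
Under priority or lottery ordering, every deterring $G$ has $\E\phi(G)\ge\Phi(\mu)$, and equality is attainable if $\Phi(\mu)<\infty$. Under a finite sequencer, if $V$ is finitely valued and $\eta>0$, some deterring $G$ has $\E\phi(G)\le(\E\sqrt V)^2+\eta$.
\end{lemma}

\begin{proof}
\emph{Priority ordering.}
Let $B$ be the highest fee in $G$, or $0$ if $G$ is empty. Deterrence gives $\E[V\one\{B<b\}]\le b$ for rational $b>0$. Hence $\E[V\one\{B\le b\}]\le b$ for all real $b\ge0$. For an independent copy $(V',B')$, symmetry gives
\[
\E B\ge\E[V'\one\{B'\le B\}]\ge\E[\min\{V,V'\}\one\{B'\le B\}]\ge\tfrac12\E\min\{V,V'\}.
\]
Conversely, write $V=Q(U)$, where $Q$ is the quantile function and $U$ is uniform on $(0,1)$, using fresh randomness at atoms. Submit one guard with fee $B=\int_0^UQ(u)\,du$, or none if $B=0$. The event $\{B\le b\}$ has the form $\{U\le u_b\}$, and $\E[V\one\{B\le b\}]=\int_0^{u_b}Q\le b$. So the guard deters, and $\E B=\int_0^1(1-u)Q(u)\,du=\frac12\E\min\{V,V'\}$.

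\emph{Lottery ordering.}
Let $B=\phi(G)$. Deterrence means $\E[V/(B+b)]\le1$ for all $b>0$. Cauchy--Schwarz gives $(\E\sqrt V)^2\le\E B+b$, and we let $b\to0$ along the rationals. Conversely, the fee $B=\sqrt V\,\E\sqrt V$ deters and has mean $(\E\sqrt V)^2$.

\emph{Finite sequencers.}
As $G$ ranges over randomized choices with finite expected fee, the vectors
\[
\Bigl(\E\phi(G)-(\E\sqrt V)^2-\eta,\ \bigl(\E[V\rho(a,G)]-\phi(a)\bigr)_a\Bigr)
\]
form a convex set. Suppose that it misses the open negative orthant. Then some nonzero vector $(\nu_0,(\nu_a)_a)\ge0$ has nonnegative inner product with all of them. Put $|\nu|=\sum_a\nu_a$ and $s=\sum_a\nu_a\phi(a)$. The choice $G=\emptyset$ shows that $|\nu|>0$, so $s>0$.

Let $G$ consist of $N=N(V)$ types drawn independently from $(\nu_a/|\nu|)_a$. One more type drawn from this law goes first with probability $1/(N+1)$. The inner product therefore equals
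\[
\nu_0\Bigl(\frac{s\,\E N}{|\nu|}-(\E\sqrt V)^2-\eta\Bigr)+|\nu|\,\E\frac{V}{N+1}-s .
\]
If $\nu_0=0$, a large constant $N$ makes this negative. Otherwise normalize $\nu_0=1$ and take $N=\lfloor|\nu|\sqrt{V/s}\rfloor$. The expression is then at most $2\sqrt s\,\E\sqrt V-s-(\E\sqrt V)^2-\eta\le-\eta$. Both cases are contradictions.\qed
\end{proof}

\subsection*{Proof of Proposition~\ref{prop:reduction}}

\emph{Lower bound.}
By (C1), the attacker's expected loss is at least $\E\sum_t\phi(H_t)$. The lower bounds in Lemma~\ref{lem:race} use only rational fees, so by (C2) they apply almost surely to the conditional law given $\cF_{t-\ell}$. Thus $\E\phi(H_t)$ is at least the expectation of $\Phi$ at the law of $X_t$ given $\cF_{t-\ell}$. By Jensen's inequality in \eqref{eq:pri}--\eqref{eq:lot}, conditioning only on $(X_s)_{s\le t-\ell}$ does not increase this expectation. So the loss is at least $\cC(X)$.

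\emph{Upper bound.}
Let $\cC(X)<\infty$, with $X$ finitely valued if the sequencer is finite. The attacker samples the whole path $X$ in advance. In round $t$ it applies the construction of Lemma~\ref{lem:race} to the prize $V_t/\theta$ under $\mu_t$, with fresh randomness and error $\eta/T$. The expected guard fees total at most $\cC(X)/\theta+\eta$.

The arbitrageurs' information in round $t$ is generated by $(X_s)_{s\le t-\ell}$ and by randomness independent of $X$ and of the fresh randomness of round $t$. Given this information, a probe of type $a$ therefore has expected revenue at most $\theta\phi(a)$. Other probes can only reduce its revenue. Summing over probes proves the revenue bound. It also shows that submitting no probes is a competitive response. Letting $\theta\to1$ and $\eta\to0$ gives $\Cost_A(r,\tau;T)\le\cC(X)$ for successful $X$.\qed

\section{False Alarms and the Dwell-Time Law}\label{app:dwell}

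\begin{lemma}\label{lem:alarm}
Let $x\ne0$, let $m\ge1$ be an integer, and let $0<\delta\le\frac12$. There is a $\{0,x\}$-valued process that runs until a random time
\[
\sigma\le6m\ell\,\delta^{-(2^m-1)}\ln(1/\delta),
\]
ends with $m\ell$ zeros followed by $m\ell$ copies of $x$, and has guarding cost at most $5\kappa\ell\delta h(x)$. Appending an independent process after $\sigma$ adds exactly the guarding cost of that process.
\end{lemma}

\begin{proof}
First let $\ell=1$. An \emph{attempt} consists of $m$ zeros followed by $m$ stages. Stage $i$ takes the value $x$ with probability $\eta_i=2\delta^{2^{m-i}}\le1$ if all earlier stages of the attempt did, and is zero otherwise. Let $q_i=\eta_1\cdots\eta_i$, with $q_0=1$. Then $q_m/q_i=2^{m-i}\delta^{2^{m-i}-1}$. By \eqref{eq:square}, an attempt costs $\kappa h(x)$ times
\[
\sum_{i=1}^mq_{i-1}\eta_i^2=\sum_{i=1}^mq_i\eta_i=q_m\delta\sum_{i=1}^m2^{1-(m-i)}\le4\delta q_m .
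\]
Repeat independent attempts until one completes all stages, making at most $M=\lceil\delta^{-(2^m-1)}\ln(1/\delta)\rceil$ attempts. Their expected number is at most $1/q_m$, so they cost at most $4\kappa\delta h(x)$.

All $M$ attempts fail with probability at most $e^{-Mq_m}\le\delta^{2^m}$. In that case run one more attempt that completes with certainty. It adds at most $m\delta^{2^m}\kappa h(x)\le\delta\kappa h(x)$ to the expected cost. The duration is at most $2m(M+1)$, which gives the stated bound because $\delta^{-(2^m-1)}\ln(1/\delta)\ge1$.

For general $\ell$, repeat every symbol $\ell$ times. If round $t$ carries the $i$th symbol, then $(X_s)_{s\le t-\ell}$ reveals exactly the first $i-1$ symbols. Cost and duration are therefore multiplied by $\ell$. The same observations reveal whether $t>\sigma$ and, if so, the value of $\sigma$. This proves the last claim.\qed
\end{proof}

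We record one special case. Let $\lambda=\log_2\ln\Lambda\ge2$ and take $m=\lfloor\lambda\rfloor-1$ and $\delta=\frac12$. Then $\Lambda\ge e^{2\cdot2^m}\ge6m\,2^{2^m}$, so
\begin{equation}\label{eq:half}
\sigma\le3m\ell\,2^{2^m}\le\ell\Lambda/2,\qquad\text{and the guarding cost is at most }\tfrac52\kappa\ell h(x).
\end{equation}
All attacks below are padded with zeros up to round $T$.

\subsection*{Proof of Theorem~\ref{thm:zero}}

Apply Lemma~\ref{lem:alarm} with $x=\eps$ and $\delta=\delta_T$. Since $\ln(1/\delta_T)\le\ln T$, we have $\sigma\le T$. The path contains $m\ell\ge W+\tau-1$ consecutive quotes equal to $rp^\star$, so it is successful. Proposition~\ref{prop:reduction} gives the bound.

For the last assertion, use that proposition with $\theta=\eta=\sqrt{\delta_T}$. The guard fees tend to zero. If the probes have expected revenue $R$ and expected fees $F$, then $R\le\theta F$ and $F-R\le L$. Hence $R\le\theta L/(1-\theta)\to0$.\qed

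\subsection*{Proof of Theorem~\ref{thm:dwell} and Proposition~\ref{prop:friction}}

We treat all $0\le\gamma\le\frac13$ together and divide costs by $\kappa f(r)$. The charge depends only on $X$, so its expectation is simply added to $\cC(X)$ in Proposition~\ref{prop:reduction}. Put $\lambda=\log_2\ln\Lambda$, which is positive because $\Lambda\ge3$.

\emph{Upper bound.}
If $\lambda<2$, hold the distortion for the first $\tau$ rounds. This costs $\gamma\tau+\tau\le\gamma\tau+(\tau-\ell\lambda)^++2\ell$. Otherwise use \eqref{eq:half} with $x=\eps$ and prolong the final run by $(\tau-m\ell)^+$ rounds. The attack fits in $T$ rounds. Since $\gamma\sigma\le\ell/2$ and $m\ge\lambda-2$, it costs at most
\[
\tfrac52\ell+\tfrac12\ell+\gamma\tau+(\tau-m\ell)^+\le\gamma\tau+(\tau-\ell\lambda)^++5\ell .
\]

\emph{Lower bound.}
Let $X$ be successful. Call $t$ a \emph{hit} if $|X_t|\ge\eps$, and let $\pi_t=\mu_t(|x|\ge\eps)$. By \eqref{eq:square}, the cost is at least $\E\sum_t\pi_t^2$ plus $\gamma$ times the expected number of hits.

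Fix a residue class modulo $\ell$ in $\{1,\dots,T\}$, and let $N_0$ be its size. Let $R_t$ be the number of consecutive hits in the sequence $t,t-\ell,t-2\ell,\dots$ before the first non-hit. For $i\ge1$, with sums over the class, put
\[
N_i=\E\sum_t\one\{R_t=i\},\qquad d_i=\E\sum_t\pi_t^2\,\one\{R_{t-\ell}=i-1\}.
\]
Then $N_i=\E\sum_t\pi_t\one\{R_{t-\ell}=i-1\}$. So $N_i\le N_{i-1}$, and Cauchy--Schwarz gives
\begin{equation}\label{eq:recursion}
N_i^2\le d_iN_{i-1}.
\end{equation}
Let $n=\lfloor\tau/\ell\rfloor$. If $n=0$, the claimed lower bound is negative, so assume $n\ge1$. Success implies $N_n\ge1$. The numbers $u_i=\ln N_i$, $0\le i\le n$, are thus nonnegative and nonincreasing, and $d_i\ge e^{2u_i-u_{i-1}}$.

If $u_i\ge u_{i-1}/2$, then $d_i\ge1$. At every other index $u$ is at least halved, and $1-d_i\le\min\{1,u_{i-1}\}$. Since $\sum_{j\ge0}\min\{1,2^{-j}u\}\le\log_2^+u+2$, we get
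\begin{equation}\label{eq:halving}
\sum_{i=s+1}^nd_i\ge n-s-\log_2^+\ln N_s-2\qquad(s=0,1).
\end{equation}
The class costs at least $\sum_{i=1}^n(d_i+\gamma N_i)\ge\gamma n+D$, where
\[
D=\gamma(N_1-1)+\sum_{i=1}^nd_i\ge0 .
\]
If $\Lambda=T/\ell$, then $N_0\le\Lambda^2$, and \eqref{eq:halving} with $s=0$ gives $D\ge n-\lambda-3$. If $\Lambda=1/\gamma$, then $\ln N_1\le(1+\ln^+(\gamma N_1))\ln\Lambda$, so $\log_2^+\ln N_1\le\lambda+\gamma N_1$. Now \eqref{eq:halving} with $s=1$ gives $D\ge n-\lambda-3-\gamma$. Summing over the $\ell$ classes and using $n\ell\ge\tau-\ell$, the cost is at least
\[
\gamma\tau+(\tau-\ell\lambda)^+-(4+2\gamma)\ell\ \ge\ \gamma\tau+(\tau-\ell\lambda)^+-5\ell .
\]

\emph{The exponent.}
Define $N_i$ and $d_i$ with sums over all rounds, so that $N_0=T$. Inequality \eqref{eq:recursion} still holds, and $d_i\le C:=\E\sum_t\pi_t^2$. For $m=\lceil\tau/\ell\rceil$, success gives $1\le N_m\le C^{1-2^{-m}}T^{2^{-m}}$. Hence $C\ge T^{-1/(2^m-1)}$.\qed

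\section{The Extremal Problem for One Window}\label{app:static}

Let $\nu$ be a law of bounded support with quantile function $Q$. Let $M_\lot(\nu)$ be its mean, and let $M_\pri(\nu)$ be the unique solution $M$ of
\[
\int_0^1u(1-u)\sinh\frac{Q(u)-M}{2}\,du=0 .
\]
If $\nu$ is the empirical law of the retained values $\ln(p_{(i)}/p^\star)$, then the oracles \eqref{eq:oracles} report $p^\star e^{M(\nu)}$ for the corresponding $M$. Both functionals change sign when $\nu$ is reflected.

\begin{lemma}\label{lem:static}
Under priority or lottery ordering, $|M(\nu)|\ge\eps$ implies $\Phi(\nu)\ge c(r)$. Moreover, there is a symmetric random variable $Y^\star$ in $[-\eps,\eps]$ such that the law of $\eps+Y^\star$ has $\Phi=c(r)$.
\end{lemma}

\begin{proof}
For lottery ordering, apply Jensen's inequality to the convex function $g$, and take $Y^\star=0$.

For priority ordering, we may assume $M(\nu)\ge\eps$. Put $Y(u)=Q(u)^+-\eps$. Since $Y\ge Q-M(\nu)$,
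\begin{equation}\label{eq:constraint}
\int_0^1u(1-u)\sinh(Y(u)/2)\,du\ge0 .
\end{equation}
Also $\min\{h(X),h(X')\}\ge h(\min\{X,X'\}^+)$, so
\begin{equation}\label{eq:quantile}
\Phi(\nu)\ge\int_0^1(1-u)\,h(\eps+Y(u))\,du .
\end{equation}
Note that $z=\sinh(\eps/2)$ and that $a\cosh y-b\sinh y\ge\sqrt{a^2-b^2}$ for $a>|b|$, with equality at $\tanh y=b/a$. For all real $Y$ and $u\in[0,1]$, it follows that
\begin{align*}
h(\eps+Y)-4uz\sinh\frac Y2
&=2\sqrt{1+z^2}\cosh\frac Y2-2(2u-1)z\sinh\frac Y2-2\\
&\ge2\sqrt{1+4z^2u(1-u)}-2 .
\end{align*}
Multiply by $1-u$ and integrate. By \eqref{eq:constraint}, \eqref{eq:quantile} and the symmetry $u\mapsto1-u$,
\begin{equation}\label{eq:integral}
\Phi(\nu)\ge\int_0^1\sqrt{1+4z^2u(1-u)}\,du-1=\int_0^1\sqrt{1+z^2-z^2v^2}\,dv-1=c_\pri(r).
\end{equation}
Finally, define $Y^\star(u)$ by $\tanh(Y^\star(u)/2)=(2u-1)\tanh(\eps/2)$. This function increases from $-\eps$ to $\eps$ and is odd about $u=\frac12$. For $Q=\eps+Y^\star$, every inequality above is an equality.\qed
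\end{proof}

By concavity, $\sqrt{1+wz^2}-1\ge w(\sqrt{1+z^2}-1)=wf(r)/2$ for $0\le w\le1$. Taking $w=4u(1-u)$ in \eqref{eq:integral} gives $c_\pri\ge f/3$. As $z\to0$ we have $c_\pri\sim z^2/3$ and $f\sim z^2$. As $z\to\infty$ we have $c_\pri\sim\pi z/4$ and $f\sim2z$.

\section{Security of the Two Oracles}\label{app:security}

The oracle sees realized quotes, while the attacker pays for their conditional laws. We must compare the two in a window of the attacker's choice. A union bound over all $T$ windows is too weak, since $T$ may be doubly exponential in $W$. Instead we show that, after about $\ell\log_2\ln T$ hits, only polynomially many windows remain in play per unit of cost.

Put $m=\lceil\log_2\ln T\rceil$ and $k=m\ell$, and assume $k<W$. A \emph{window} $J$ is a set of $W$ consecutive integers ending in $\{1,\dots,T\}$. Let $J'$ be its last $W-k$ elements.

\begin{lemma}\label{lem:surprise}
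Let $I_t=\one\{X_t\in B\}$, where $B$ is a Borel set with $0\notin B$. Let $\pi_t=\mu_t(B)$ and $C=\E\sum_t\pi_t^2$. For $\Delta>0$, the expected number of windows violating
\begin{equation}\label{eq:good}
\sum_{t\in J}I_t\le k+\Delta+\sum_{t\in J'}\pi_t
\end{equation}
is at most $eW^3(1+C)\exp\bigl(-2\Delta^2/(\ell^2W)\bigr)$.
\end{lemma}

\begin{proof}
Call $t$ a hit if $I_t=1$. For $1\le s\le T$, the \emph{track} of $s$ consists of those rounds $s,s+\ell,s+2\ell,\dots$ that are at most $\min\{s+W-1,T\}$. A track has at most $W$ rounds, and a round lies in at most $W$ tracks. Let $N_i$ be the expected number of tracks with at least $i$ hits. By Cauchy--Schwarz,
\begin{align*}
N_{i+1}&=\E\sum_s\sum_{t\in\mathrm{track}(s)}\pi_t\,\one\{\text{the track has exactly $i$ hits before }t\}\\
&\le\sqrt{WC}\,\sqrt{WN_i}.
\end{align*}
Since $N_0=T$ and $T^{2^{-m}}\le e$, iteration gives $N_m\le eW^2(1+C)$.

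Along a track, the variables $I_t-\pi_t$ are martingale differences. Each lies in a predictable interval of length one. For at most $W$ such differences, the maximal Azuma--Hoeffding inequality~\cite{Hoeffding} says that some partial sum exceeds $a>0$ with probability at most $e^{-2a^2/W}$. Call a track \emph{exceptional} if it has an $m$th hit and some partial sum starting just after that hit exceeds $\Delta/\ell$. The time of the $m$th hit is a stopping time. So the expected number of exceptional tracks is at most $N_m\exp(-2\Delta^2/(\ell^2W))$.

The positive rounds of a window $J$ split into at most $\ell$ initial segments of tracks that start in $J$. In each segment, every round after the $m$th hit lies in $J'$. If the track is not exceptional, the segment therefore has at most $m+\Delta/\ell+\sum\pi_t$ hits, where the sum is over its rounds in $J'$. Adding these bounds gives \eqref{eq:good}. Finally, each track starts in at most $W$ windows.\qed
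\end{proof}

\subsection*{Proof of the guarantee \eqref{eq:guarantee}}

Let $\beta<\frac12$, and let $X$ be successful against $A^\star$ with $\cC=\cC(X)<\infty$. Write $S_t(v)=\mu_t(|x|>v)$. No error term below depends on $X$, $\tau$ or $p^\star$.

\emph{Few windows are bad.}
Apply Lemma~\ref{lem:surprise} with $\Delta=W^{2/3}$ to $B=\{|x|>v\}$, for each level $v\in\{1/W,2/W,\dots,W\}$. Since $h(v)\ge v^2/4$, inequality \eqref{eq:square} gives $C\le8W^2\cC$ at every level. Call a window \emph{good} if \eqref{eq:good} holds at all $W^2$ levels. The expected number of other windows is at most $\xi(1+\cC)$, where
\[
\xi=8eW^7\exp(-2W^{1/3}/\ell^2)=o(1/W).
\]

\emph{A good window with a wrong report is expensive.}
Let $J$ be a good window whose report is distorted by a factor of at least $r$. Let $\nu$ be the empirical law of its $W-2j$ retained distortions. By Lemma~\ref{lem:static}, $\Phi(\nu)\ge c(r)$.

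If some retained value has $|x|>v$, then so do all $j$ discarded values on its side. In that case $J$ has at least $j+(W-2j)\nu(|x|>v)$ hits at level $v$. Since $j\ge k+\Delta$, inequality \eqref{eq:good} gives, at every level,
\[
\bar S(v):=\frac1{W-k}\sum_{t\in J'}S_t(v)\ge\omega\,\nu(|x|>v),\qquad\omega=\frac{W-2j}{W-k}.
\]
Let $\tilde\nu$ be the law of $\tilde x=\min\{(|x|-1/W)^+,W\}$ under $\nu$. Rounding $v$ up to the next level shows that $\bar S(v)\ge\omega\,\tilde\nu((v,\infty))$ for all $v>0$. By convexity, monotonicity and homogeneity,
\begin{equation}\label{eq:windowcost}
\sum_{t\in J'}\Phi(\mu_t)\ge(W-k)\,\omega^2\,\Phi(\tilde\nu).
\end{equation}

We claim that $\Phi(\tilde\nu)\ge c(r)-o(1)$. If some retained value has $|x|>W$, then \eqref{eq:square} gives $\Phi(\tilde\nu)\ge\kappa h(W-1)/W^2\to\infty$. Otherwise $|x|\le\tilde x+1/W$ for all retained values, and the addition formula for $\sinh$ gives
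\[
g(x)\le e^{1/(4W)}g(\tilde x)+g(1/W).
\]
Now $\sqrt\Phi$ is a norm of the quantile function of $g(x)$. It is the $L^1(du)$ norm for lottery ordering and the $L^2((1-u)\,du)$ norm for priority ordering. Hence
\[
\sqrt{c(r)}\le\sqrt{\Phi(\nu)}\le e^{1/(4W)}\sqrt{\Phi(\tilde\nu)}+g(1/W),
\]
which proves the claim. So the right side of \eqref{eq:windowcost} is at least a deterministic number
\[
\Gamma=(1-o(1))\,W\,\frac{(1-2\beta)^2}{1-\beta}\,c(r).
\]

\emph{Conclusion.}
Almost surely, the path has $\lceil\tau/W\rceil$ disjoint windows with wrong reports. Rounds $t\le0$ contribute nothing to \eqref{eq:windowcost}. Taking expectations,
\begin{equation}\label{eq:final}
\cC\ge\Gamma\bigl(\lceil\tau/W\rceil-\xi(1+\cC)\bigr).
\end{equation}
Since $\xi\Gamma\to0$, this gives $\cC\ge(1-o(1))\Gamma\lceil\tau/W\rceil$. Proposition~\ref{prop:reduction} now yields \eqref{eq:guarantee}.\qed

\section{Attacks on Arbitrary Window Oracles}\label{app:attacks}

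An attack has to succeed with probability one, even against an irregular oracle. The next lemma lets the attacker condition on success at a small extra cost.

\begin{lemma}\label{lem:condition}
Let $\mu$ be supported on $[-b,b]$. Let $Z=(Z_1,\dots,Z_n)$ have law $\mu^{\otimes n}$ conditioned on an event of probability at least $e^{-K}$. Then
\[
\cC(Z)\le n\,\Phi(\mu)+2h(b)\sqrt{nK}.
\]
\end{lemma}

\begin{proof}
The relative entropy of the law of $Z$ with respect to $\mu^{\otimes n}$ is at most $K$. Let $\mu_t$ be the law of $Z_t$ given $(Z_s)_{s\le t-\ell}$. The chain rule and convexity of relative entropy~\cite{CT} give $\sum_t\E\,\mathrm{KL}(\mu_t\|\mu)\le K$. By Pinsker's inequality and Cauchy--Schwarz, $\sum_t\E\,d_{\mathrm{TV}}(\mu_t,\mu)\le\sqrt{nK}$. Finally, \eqref{eq:pri}--\eqref{eq:lot} give $|\Phi(\mu_t)-\Phi(\mu)|\le2h(b)\,d_{\mathrm{TV}}(\mu_t,\mu)$.\qed
\end{proof}

\subsection*{Upper bounds in Theorem~\ref{thm:design}}

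Fix a window oracle. We use logarithms of quotes and reports, and we compare two worlds. In the \emph{low} world $\ln p^\star=-\eps$, and in the \emph{high} world $\ln p^\star=\eps$. A log report $\ge0$ is a successful distortion in the low world, and a log report $\le0$ is one in the high world. It suffices to find a cheap attack in one of the two worlds. All error terms below are independent of the oracle.

\emph{The case $\beta>\frac12$.}
Let $m=\lceil W/(2\ell)\rceil$, so that $\ln T/2^m\to\infty$. For each fixed $\delta$, the process of Lemma~\ref{lem:alarm} then ends by round $T/2$ when $W$ is large. Consider the window with $\lfloor W/2\rfloor$ log quotes $-\eps$ followed by $\lceil W/2\rceil$ log quotes $\eps$.

If its log report is $\ge0$, use the lemma in the low world with $x=2\eps$. The resulting path contains this window. Otherwise use the lemma in the high world with $x=-2\eps$ and append $\lceil W/2\rceil$ undistorted rounds. In both cases the cost is at most $5\ell\delta h(2\eps)$. Since $\delta$ is arbitrary, part (a) follows.

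\emph{Arbitrary oracles, $\beta<\frac12$.}
Now let $k=\ell(\lfloor\log_2\ln(T/\ell)\rfloor-1)$, so that $k/W\to\beta$. By \eqref{eq:half}, the attacker can produce $k$ undistorted rounds followed by $k$ rounds at distortion $2\eps$, or at $-2\eps$, by round $T/2$ and at cost $O(1)$. Consider the random window
\[
\bigl(\underbrace{-\eps,\dots,-\eps}_{k},\ \underbrace{\eps,\dots,\eps}_{k},\ Y_1,\dots,Y_{W-2k}\bigr),
\]
where the $Y_i$ are independent copies of $Y^\star$ from Lemma~\ref{lem:static}. One of the events ``log report $\ge0$'' and ``log report $\le0$'' has probability at least $\frac12$. Choose the corresponding world.

In the low world, false alarms produce the first $2k$ entries. In the high world, they produce the first $k$ entries, and the next $k$ are undistorted. The attacker then appends the $Y_i$, conditioned on the chosen event. Before conditioning, the absolute distortions have the law of $\eps+Y^\star$ in either world. By Lemmas~\ref{lem:static} and~\ref{lem:condition},
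\[
\Opt\le(W-2k)\,c(r)+O(\sqrt W).
\]

\emph{Symmetric oracles, $\beta<\frac12$.}
Fix $\eta>0$. Round $Y^\star$ to a sufficiently fine finite grid in $[-\eps,\eps]$ that does not depend on $W$. For large $W$, we can choose $W-2k$ grid points whose empirical law of distortions has $\Phi\le c(r)+\eta$ in both worlds. Add $k$ copies each of $-\eps$ and $\eps$. The oracle gives the same report on all orderings of this multiset. Suppose the log report is $\ge0$; the other case is the mirror image.

In the low world, produce the $k$ added copies of $\eps$ by false alarms. Then append the other $n=W-k$ entries in uniformly random order. Let $\mu$ be their empirical law of distortions. The added entries $-\eps$ are undistorted, so homogeneity gives
\[
\Phi(\mu)\le\Bigl(\frac{W-2k}{W-k}\Bigr)^2\bigl(c(r)+\eta\bigr).
\]
A uniformly random ordering has law $\mu^{\otimes n}$ conditioned on the empirical law being $\mu$. This event has probability at least $(n+1)^{-d}$, where $d$ is the size of the support~\cite[Theorem~11.1.4]{CT}. Lemma~\ref{lem:condition} gives
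\[
\Opt^{\mathrm{sym}}\le\frac{(W-2k)^2}{W-k}\bigl(c(r)+\eta\bigr)+O\bigl(\sqrt{W\ln W}\bigr).
\]
Let $W\to\infty$ and then $\eta\to0$. Since $A^\star$ is symmetric, this and \eqref{eq:guarantee} prove part (b).

For lottery ordering we have $Y^\star=0$, so both attacks are finitely valued. Proposition~\ref{prop:reduction} transfers their cost bounds to every finite sequencer, which proves part (c).\qed

\subsection*{Proof of Corollary~\ref{cor:standard}}

\emph{Arithmetic TWAP.}
One quote equal to $rWp^\star$ suffices. Apply Lemma~\ref{lem:alarm} with $m=1$, $x=\ln(rW)$ and $\delta=6\ell\ln T/T$. Since $h(x)\le\sqrt{rW}$ and $T\ge2W$, the cost is $O(\sqrt W\ln T/T)\to0$.

\emph{Geometric TWAP.}
Let $\eps<1$. Choose $a\in(0,\eps)$ with $a(1+\ln(1/a))=\eps$. Let $\mu$ be the law of $\min\{1,a/U\}$, where $U$ is uniform on $(0,1)$. Its mean is $\eps$. Since $h(x)\le h(1)x^2$ on $[0,1]$,
\[
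\Phi(\mu)=\int_0^1s\,h(\min\{1,a/s\})\,ds\le h(1)\,a^2\Bigl(\frac12+\ln\frac1a\Bigr)\le\frac{h(1)\,\eps^2}{\ln(1/\eps)}\le\frac{2f(r)}{\ln(1/\eps)} .
\]
The last step uses $h(1)<\frac12$ and $\eps^2\le4f(r)$. By the central limit theorem, the mean of $W$ samples is at least $\eps$ with probability tending to $\frac12$. Apply Lemma~\ref{lem:condition} to this event.

\emph{Lower median.}
For the upper bound, take $\mu$ uniform on $\{0,\eps\}$, so that $\Phi(\mu)=f(r)/8$. Condition on more than half of the $W$ samples being $\eps$ and apply Lemma~\ref{lem:condition}.

For the lower bound, a wrong report needs at least $W/2$ rounds with $|X_t|\ge\eps$. Use Lemma~\ref{lem:surprise} with $B=\{|x|\ge\eps\}$ and $\Delta=W^{2/3}$. Since $\beta=0$, a window with a wrong report that satisfies \eqref{eq:good} has $\sum_{t\in J}\pi_t\ge W/2-o(W)$. By \eqref{eq:square} and Cauchy--Schwarz, it contributes at least $(1-o(1))Wf(r)/8$ to $\sum_t\Phi(\mu_t)$. Conclude as in \eqref{eq:final}.

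The last row of Table~\ref{tab:summary} is Theorem~\ref{thm:design}(b), since the normalized cost of $A_\pri$ does not depend on $p^\star$.\qed

\end{document}
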